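# Online Convex Dictionary Learning from Representatives Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex dictionary learning summarizes a stream by a fixed number of stored samples, called representatives, and expresses each atom as a convex combination of them. Existing methods also maintain real-valued running statistics, which leaves open how much of the stream the representatives themselves can carry. We answer this question for nondegenerate problems whose optimal atoms lie inside the clusters. Suppose that the dictionary has $k$ atoms in $\mathbb R^m$ and that the learner's only memory is $N$ samples. Then the minimax error after $T$ observations is $T^{-\gamma+o(1)}$, where

$$\gamma=\min\Big\{\frac{N}{mk},\ \frac{1-3^{-N}}2\Big\}.$$

When $k$ divides $N$, this rate is attained by atoms that are fixed convex combinations of their representatives. No fixed number of representatives attains the offline rate $T^{-1/2}$. The number that is necessary and sufficient is $(1+o(1))\log_3\log T$. The main lower bound is a martingale inequality that holds for every rule of retaining samples and every data distribution.

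## 1 Introduction

Dictionary learning seeks a few vectors, or atoms, from which the data can be approximately reconstructed. Convex matrix factorization (Ding, Li & Jordan, 2010) makes the atoms interpretable by requiring them to be convex combinations of samples. Online dictionary learning (Mairal et al., 2010) makes the computation scalable by replacing the dataset with two running matrices.

Agarwal, Peng and Milenkovic (2019a,b) combined the two approaches. Their learner keeps a representative set of fixed size, and each arriving sample may replace one member. The set is meant both to explain the dictionary and to stand in for a dataset too large to store. However, the replacements are steered by the running matrices, which aggregate the whole stream. This raises a basic question: *how accurately can one learn if the representative set is all that is remembered?* The same question arises for exemplar memories in continual learning (Rebuffi et al., 2017).

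The closest model is that of Immorlica et al. (2024), whose algorithms store only samples and must also delete each sample by a deadline. In fixed dimension, they reach the offline rate for mean estimation and linear regression with $O(\log T)$ samples. Their nearly matching lower bound for mean estimation relies on the deadline. A second line of work bounds the number of memory *states* (Hellman & Cover, 1970; Berg, Ordentlich & Shayevitz, 2024). Braverman, Garg and Zamir (2021) showed that the number of states needed to detect the bias of a coin changes from logarithmic to polynomial at bias $T^{-1/3}$. Wu, Wang and Deng (2026) determined the risk of scalar mean estimation with a clock and a given number of states. These results do not settle our question. A sample has a continuum of values, and even its index has enough values to hold an exact count.

We determine the optimal exponent for every number of representatives, every dimension and every dictionary size. For a scalar mean, one, two and three stored samples give the exponents $1/3$, $4/9$ and $13/27$. The offline rate requires about $\log_3\log T$ samples, exponentially fewer than under a deadline.

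The limiting resource is the speed at which the memory can be rewritten. A representative that is replaced once in $\tau$ steps is chosen among $\tau$ candidates, so it can act as a counter with $\tau$ values. A random walk needs $\tau^2$ moves, and hence $\tau^3$ steps, to cross this range. The next representative can therefore work on the time scale $\tau^3$. Our main technical result is that no learner does better than this hierarchy.

The lower bound builds on the comparison between spread and variance that Paterson et al. (2009) used for the overhang problem. The new step is to nest this comparison along the arrival times of the retained samples. The algorithms use modular measurements at several scales (Kitaev, 1995; Wu et al., 2026), multilevel differences (Giles, 2008), and a random shift that makes recomputation consistent (Saks & Zhou, 1999). They store information in the choice of samples with suitable low-order digits. Their purpose is to show that the lower bounds are tight, and we make no claim of practical efficiency.

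Section 2 defines the model and Section 3 describes the learner. Section 4 states and proves the results. Section 5 verifies the assumptions for the sparse coding objective.

## 2 Notation and Problem Formulation

The $i$th column of a matrix $D$ is $D[i]$, and the $i$th coordinate of a vector $x$ is $x[i]$. We identify $\mathbb R^{m\times k}$ with Euclidean space $\mathbb R^p$, where $p=mk$. We write $\log$ for $\log_2$ and $\{y\}$ for the fractional part of $y$. Set

$$\gamma_N=\frac{1-3^{-N}}2,\qquad \gamma=\min\{N/p,\ \gamma_N\}.$$

The samples $X_1,\dots,X_T$ are independent, with an unknown law $P$ on a known compact set $\mathcal X\subset\mathbb R^m$. A loss $\ell$ and a compact convex set $\mathcal D$ of dictionaries are given. The target is the global minimizer $D^\star$ over $\mathcal D$ of the approximation error

$$g(D)=\mathbb E\,\ell(X,D).$$

The motivating example is the loss of Agarwal et al. (2019a), with the ridge term suggested there:

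$$\ell(x,D)=\min_{\alpha}\Big(\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1\Big)+\tfrac\kappa2\|D\|^2. \tag{1}$$

A *learner with $N$ representatives* maintains index sets

$$I_0=\emptyset,\qquad I_t\subseteq I_{t-1}\cup\{t\},\qquad |I_t|\le N.$$

Its state is $S_t=\{(s,X_s):s\in I_t\}$. The set $I_t$ is any measurable function of $t$, $S_{t-1}$, $X_t$ and a random seed independent of the data. The output $\hat D$ is any measurable function of $S_T$ and the seed. The horizon $T$ is known. Arrival times are included in the state only to strengthen the lower bounds; our algorithms do not use them.

For the class $\mathcal P$ of laws specified in Section 4, the *minimax error* $\mathcal E(N,T)$ is the infimum of all $\varepsilon$ for which some learner satisfies

$$\mathbb P(\|\hat D-D^\star\|\le\varepsilon)\ge 2/3\qquad\text{for every }P\in\mathcal P.$$

In asymptotic statements, $T\to\infty$ while $m,k,\ell$ and $\mathcal P$ are fixed.

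## 3 Online Learning from Representatives Alone

We first explain how samples serve as registers. The *tag* of a sample $x$ is $\{T^3x[1]\}$. Its *body* is obtained by replacing this fractional part with a fresh uniform number, which moves $x$ by at most $T^{-3}$. A stored sample occupies *register* $j$ if the binary expansion of its tag starts with $0^{j-1}1$. The next bit is a parity bit, and a prescribed number of further bits form the register's content.

To *write* to register $j$, the learner waits for a sample whose tag starts with the required string and swaps it in. The new content may depend on the current state, the seed and the body of the arriving sample. A write of $b$ bits has *cost* $2^b$.

A *schedule* is a list of writes whose registers and lengths are fixed in advance. Each write receives a window of $2^{N+b+2}\lceil\log T\rceil$ steps and flips the parity bit. The time and the parity bit tell the learner whether the current write has already taken place. Hence a schedule needs no additional memory. Algorithms 1–3 are schedules.

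Algorithm 1 finds a coarse dictionary and introduces randomly shifted coordinates. The radius $r$ is the constant in the assumptions of Section 4.

> **Algorithm 1: Initialization**
>
> 1. At each point of a fixed fine grid in $\mathcal D$, estimate $g$ by averaging $\lceil\log^2T\rceil$ losses, rounded to a fixed precision.
> 2. Keep the best grid point $D_0$ in every register.
> 3. Draw $U$ uniformly from $[1/4,3/4]^p$ using the seed. Set $\varrho=r/\sqrt p$ and $D(\theta)=D_0+\varrho(\theta-U)$.

Define $\theta^\star$ by $D(\theta^\star)=D^\star$. Let $G(x,\theta)$ be a fixed positive multiple of $\nabla_D\ell(x,D(\theta))$, scaled so that

$$\|G(x,\theta)\|_\infty\le\tfrac14,\qquad \|G(x,\theta)-G(x,\theta')\|_\infty\le\tfrac14\|\theta-\theta'\|_\infty. \tag{2}$$

Write $G(\theta)=\mathbb E\,G(X,\theta)$.

The learner computes $J$ digits of $\theta^\star$ in base $R$. Here $J$ is a large constant, and $R$ is a power of $2^{(3^N-1)/2}$ that grows like a small power of $T$. The basic measurement estimates $A\,\mathbb Eh(X)$ modulo one, where $h$ takes values in $[0,1]$ and $A$ is a power of $R$.

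> **Algorithm 2: Residue$(h,A)$**
>
> 1. For $1\le j\le N$, set $w_j=A^{2\cdot3^{j-1}/(3^N-1)}$ and draw a fresh uniform phase $\phi_j\in[0,1)$ using the seed.
> 2. Level$(0)$ returns the value of $h$ at a fresh body.
> 3. Level$(j)$ resets a counter $c_j$ in register $j$. It repeats the following $w_j^2R^5$ times: obtain $y$ from Level$(j-1)$, and add a Bernoulli$(y)$ bit to $c_j$ modulo $w_jR^5$. It returns $\{c_j/(w_jR^5)+\phi_j\}$.
> 4. Return Level$(N)-\sum_j\phi_j\prod_{i>j}w_i$ modulo one.

The $w_j$ are powers of two with product $A$. Each addition in Step 3 is a single write.

Fine measurements need fast registers, and stored information slows the registers down. The learner therefore computes the *least* significant digit first and recomputes coarser digits when it needs them. Let $\theta_j=R^{-j}\lfloor R^j\theta^\star\rfloor$, coordinatewise, and set

$$h_j(x)=\tfrac12+R^{j-1}\big(G(x,\theta_j)-G(x,\theta_{j-1})\big),$$

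with the convention $G(x,\theta_{-1})=0$. By (2), $h_j$ takes values in $[0,1]^p$. It can be evaluated once the digits of $\theta_j$ are known.

> **Algorithm 3: Dictionary Learning** (run Prefix$(J)$)
>
> Prefix$(j)$: for $l=j,j-1,\dots,1$, compute and keep Digit$(l)$. These digits form $\theta_j$.
>
> Digit$(l)$:
> 1. Open an accumulator $a=0$ in $(\mathbb R/\mathbb Z)^p$.
> 2. For $j=0,\dots,l-1$: run Prefix$(j)$; add Residue$(h_j,R^{l-j})$ to $a$, one coordinate at a time; erase this prefix unless $j=l-1$.
> 3. Let $\Phi(y)=R^{l-1}G(\theta_{l-1}+R^{1-l}y)$. Read $a$ in $[-\frac12,\frac12)^p$ as an estimate of $\Phi(0)$.
> 4. Run $O(\log R)$ projected gradient steps for the field $\Phi$ on $[0,1]^p$. In each step, estimate $\Phi(y)-\Phi(0)$ from $R^3$ bodies. Round to multiples of $R^{-2}$.
> 5. Return $\lfloor Ry\rfloor$ and erase the workspace.

When $N=kn$, a last phase turns the stored digits into convex combinations. Let $\hat\theta\in[0,1)^p$ have $n$ digits per coordinate in a base $1/q$ that is a power of two. Register $(i,j)$ holds the $j$th digits of column $i$.

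> **Algorithm 4: Convex Representation** (for each atom $i$)
>
> 1. Set $\hat d=D(\hat\theta)[i]$ and $y_0=\hat d$. Perform Steps 2–4 for $j=1,\dots,n$.
> 2. Set $z_j=\hat d+(q^{1-j}-1)(\hat d-y_{j-1})$.
> 3. Write only $D_0$ to register $(i,j)$, accepting a sample $x_j$ only if its body is within $\varrho q/8$ of $z_j$.
> 4. Set $y_j=(1-q^{j-1})y_{j-1}+q^{j-1}x_j$.
> 5. Return $\hat D[i]=y_n$.

Since $y_1=x_1$, the output is a convex combination of $x_1,\dots,x_n$ whose weights do not depend on the data.

## 4 Convergence Analysis

### Assumptions

The class $\mathcal P=\mathcal P(\mu,r,L)$ consists of the laws that satisfy (A.1) and (A.2).

**(A.1) The density is regular and the atoms lie inside the clusters.** The law $P$ has a density $f$ with $\int|f(x+z\mathbf e_1)-f(x)|\,dx\le L|z|$ for all real $z$, where $\mathbf e_1$ is the first coordinate vector. Moreover, $f\ge\mu$ on the ball $\mathcal B_i$ of radius $r$ around each $D^\star[i]$.

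**(A.2) The minimum is nondegenerate.** We have $g(D)-g(D^\star)\ge\frac\mu2\|D-D^\star\|^2$ on $\mathcal D$. The ball of radius $r$ around $D^\star$ lies in $\mathcal D$, and $g$ is $\mu$-strongly convex on it. No convexity is required elsewhere.

**(A.3) The loss is smooth.** Both $\ell$ and $\nabla_D\ell$ are Lipschitz on $\mathcal X\times\mathcal D$.

**(A.4) All $p$ parameters have to be learned.** For some $P_0\in\mathcal P(2\mu,2r,L/2)$, the covariance matrix $\Sigma$ of $\nabla_D\ell(X,D^\star)$ is nonsingular. This is used only for the lower bounds.

### 4.1 Main Results

**Theorem 1.** *Under (A.1)–(A.4), for every fixed $N\ge1$,*

$$\mathcal E(N,T)=T^{-\min\{N/(mk),\ (1-3^{-N})/2\}+o(1)}.$$

*If $N=kn$, this rate is attained by a learner whose $i$th atom is, with probability $1-o(1)$, a convex combination with data-independent weights of $n$ stored samples from $\mathcal B_i$.*

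**Theorem 2.** *Under (A.1)–(A.4), $\lceil\log_3\log T\rceil+3mk$ representatives suffice for error $O(T^{-1/2})$ with probability $2/3$, with the $i$th atom a convex combination of $m$ stored samples from $\mathcal B_i$. Conversely, $\mathcal E(N_T,T)=O(T^{-1/2})$ implies*

$$N_T\ge\log_3\log T-O(\log\log\log T).$$

The lower bounds rest on the following result, which needs none of the assumptions. Throughout, $\Lambda$ denotes a factor $(2N\log T)^{CN}$, where the absolute constant $C$ may change from line to line.

**Theorem 3.** *Let $N\ge1$ and $T\ge2$. Let $P,Q$ be laws on $\mathbb R^m$ with $|dQ/dP-1|\le\varepsilon\le\frac12$. For every learner with $N$ representatives and every seed, the laws of the final state under $P$ and $Q$ have total variation distance at most*

$$\Lambda\,\varepsilon\,T^{\gamma_N}.$$

*If the learner also has $B$ freely writable bits, the distance is at most $\Lambda\,\varepsilon\,2^{B/3}T^{\gamma_{N+1}}$.*

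In particular, $o(\log T)$ bits of ordinary memory do not restore the offline rate for any fixed $N$.

The proofs proceed as follows. Lemma 4 bounds the movement of a martingale on steps whose index sets come from a short list. Sorting the steps by the ages of the stored samples then gives Theorem 3 and the lower bounds. Lemmas 5–8 analyze Algorithms 1–4. Lemma 9 supplies the more efficient measurement needed for Theorem 2.

### 4.2 Lower Bounds

Fix the seed, a law for the samples, and a function $\psi(S_T)\in[0,1]$. Realize $X_t$ as a measurable function of the increment over $[t-1,t]$ of a Brownian motion with augmented filtration $(\mathcal F_u)$. Set

$$M_u=\mathbb E[\psi(S_T)\mid\mathcal F_u],\qquad \Delta_t=M_t-M_{t-1}.$$

Every martingale of a Brownian filtration has a continuous version (Revuz & Yor, 1999), and we use that version. The state is Markov, so $M_t=F_t(S_t)$ at integer times, for deterministic functions $F_t$.

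Let $\operatorname{osc}[u,v]$ be the maximum of $M$ on $[u,v]$ minus its minimum. For bounded stopping times $\rho\le\rho'$, Doob's maximal inequality gives

$$d^2\,\mathbb P(\operatorname{osc}[\rho,\rho']\ge d\mid\mathcal F_\rho)\le4\,\mathbb E[\langle M\rangle_{\rho'}-\langle M\rangle_\rho\mid\mathcal F_\rho], \tag{3}$$

where $\langle M\rangle$ is the quadratic variation.

Let $e(s)$ be the first $t\ge s$ with $s\notin I_t$, or $T$ if there is none. Call $[s-1,e(s)]$ the *life* of sample $s$. Every instant belongs to at most $N+2$ lives.

**Lemma 4.** *Let $0\le b<b'\le T$ be integers. Let $\mathcal L$ be an $\mathcal F_b$-measurable set of at most $K$ pairs $(t,I)$, with $b<t\le b'$, $I\subseteq\{1,\dots,t\}$ and $|I|\le N$. Then*

$$\mathbb E\sum_{t=b+1}^{b'}|\Delta_t|\,\mathbf 1\{(t,I_t)\in\mathcal L\}\le\Lambda K^{1/3}\big(\mathbb E(M_{b'}-M_b)^2\big)^{1/2}+\frac{2(b'-b)}T.$$

*Proof.* By Jensen's inequality, we may work conditionally on $\mathcal F_b$. The list is then deterministic. Write $V=\mathbb E(M_{b'}-M_b)^2$.

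**Step 1: Scales.** Consider a step with $(t,I_t)\in\mathcal L$. Its *chain* $s_1<\dots<s_l=t$ consists of the elements of $I_t\cup\{t\}$ that exceed $b$, so $l\le N+1$. Put $u_0=b$, $u_i=s_i-1$ for $1\le i\le l$, and $u_{l+1}=t$. Let $o_i=\operatorname{osc}[u_i,u_{i+1}]$.

Steps with $o_l<2/T$ account for the last term in the lemma. For any other step, let $d_i$ be the largest integer power of two not exceeding $\max_{j\ge i}o_j$. Then $1\ge d_0\ge\dots\ge d_l\ge1/T$ and $d_l\le o_l<2d_l$. For each $j<l$,

$$\operatorname{osc}[u_j,u_{j+1}]<2d_j,\qquad\text{and}\qquad\operatorname{osc}[u_j,u_{j+1}]\ge d_j\ \text{ if }d_j>d_{j+1}. \tag{4}$$

There are at most $\Lambda$ choices of $(l,d_0,\dots,d_l)$. Fix one, call the corresponding steps *counted*, and let $\bar n$ be their expected number. A counted step has $|\Delta_t|<2d_l$, so it suffices to prove $\bar n d_l\le\Lambda K^{1/3}\sqrt V$. Applying (3) to each interval $[t-1,t]$ gives a first bound,

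$$\bar n\le4V/d_l^2. \tag{5}$$

**Step 2: Weights.** Consider any deterministic sequence $b<s_1<\dots<s_i\le b'$, with $0\le i\le l$. Put $s_0=u_0=b$ and $u_j=s_j-1$ for $j\ge1$. Let $\sigma_i$ and $\tau_i$ be the first times $u$ at which $\operatorname{osc}[u_i,u]$ equals $d_i$ and $3d_i$, respectively; they may be infinite. Let $H_i$ be the event that (4) holds for all $j<i$ and that

$$\sigma_i\le\min\{b',e(s_1),\dots,e(s_i)\}.$$

The chain of a counted step satisfies $H_l$.

Extend the sequence by an index $s_{i+1}$. On $H_{i+1}$ we have

$$\sigma_i\le\sigma_{i+1}\le\tau_i. \tag{6}$$

The first inequality is immediate if $d_i=d_{i+1}$, and follows from (4) otherwise. The second holds because $\operatorname{osc}[u_i,\sigma_{i+1}]<2d_i+d_{i+1}\le3d_i$. In particular, $H_{i+1}\subseteq H_i$.

Define

$$\rho_i=\max\{\sigma_i,s_i\},\qquad \mathcal G_{i+1}=\mathcal F_{\rho_i\wedge u_{i+1}},\qquad c_{i+1}=\big\lfloor M_{u_{i+1}\wedge\tau_i}/d_{i+1}\big\rfloor.$$

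Let $\pi_{i+1}\in(0,1]$ be the conditional probability mass function of $c_{i+1}$ given $\mathcal G_{i+1}$, evaluated at $c_{i+1}$. Note that

$$\mathcal F_{s_i}\subseteq\mathcal G_{i+1}\subseteq\mathcal F_{u_{i+1}},$$

and that $c_{i+1}$ and $\pi_{i+1}$ are $\mathcal F_{u_{i+1}}$-measurable. The *weight* of a counted step is the product $\Pi=\pi_1\cdots\pi_l$ for its chain.

**Step 3: Few counted steps have small weight.** Fix $(t,I)\in\mathcal L$ with chain $s_1,\dots,s_l$. The variable $Z=F_t(\{(s,X_s):s\in I\})$ depends only on $X_{s_1},\dots,X_{s_l}$. If step $t$ is counted and $I_t=I$, then $M_t=Z$. In that case, for $1\le i\le l$, we have $u_i\le\tau_{i-1}$ and $|M_{u_i}-Z|\le2ld_i$. Hence $1/\Pi=\xi_1\cdots\xi_l$, where

$$\xi_i=\pi_i^{-1}\,\mathbf 1\{|c_i-Z/d_i|\le2l+1\}.$$

Condition on $\mathcal G_i$ and on $X_{s_i},\dots,X_{s_l}$. This determines $Z$ and $\xi_1,\dots,\xi_{i-1}$. The added samples are independent of $\mathcal F_{u_i}$, so they do not change the conditional law of $c_i$ given $\mathcal G_i$. The conditional mean of $\xi_i$ is therefore at most the number of admissible values of $c_i$, which is at most $4l+3$. Applying this for $i=l,\dots,1$ and summing over the list gives

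$$\mathbb E\sum_{\text{counted}}\Pi^{-1}\le(4l+3)^lK. \tag{7}$$

**Step 4: Few counted steps have large weight.** Set

$$Q_i=\sum_{s_1<\dots<s_i}\mathbb E[\pi_1\cdots\pi_i\mathbf 1_{H_i}].$$

By (3), $Q_0\le\min\{1,4V/d_0^2\}\le2\sqrt V/d_0$. We claim that

$$Q_{i+1}\le145(N+2)\frac{d_i}{d_{i+1}}\,Q_i. \tag{8}$$

Fix $s_1,\dots,s_i$. The variable $\pi_1\cdots\pi_i\mathbf 1_{H_i}$ is $\mathcal F_{\rho_i}$-measurable, and $H_{i+1}\subseteq H_i$. We may thus condition on $\mathcal F_{\rho_i}$, assume $H_i$, and bound the mean of $\sum_{s_{i+1}}\pi_{i+1}\mathbf 1_{H_{i+1}}$.

First consider the terms with $u_{i+1}<\rho_i$. Since $u_{i+1}\ge s_i$, a nonzero term of this kind has

$$u_{i+1}<\sigma_i\le\sigma_{i+1}\le e(s_{i+1}).$$

The life of $s_{i+1}$ then contains $\sigma_i$. These terms contribute at most $N+2$ in total.

For the other terms, let $\tilde M_u=M_{u\wedge\tau_i}$ for $u\ge\rho_i$, and let $\tilde M'$ be a conditionally independent copy. In the joint filtration, $Y=\tilde M-\tilde M'$ is a continuous martingale with

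$$Y_{\rho_i}=0,\qquad|Y|\le6d_i,\qquad d\langle Y\rangle=d\langle\tilde M\rangle+d\langle\tilde M'\rangle.$$

Write $u=u_{i+1}$ and $\delta=d_{i+1}$. The weight $\pi_{i+1}$ is the probability that the second copy lies in the same cell of length $\delta$ as the first at time $u$. Therefore

$$\mathbb E[\pi_{i+1}\mathbf 1_{H_{i+1}}]\le\mathbb P(|Y_u|<\delta,\ H_{i+1}).$$

Stop at $e(s_{i+1})$, or earlier if either copy has oscillated by $\delta$ since time $u$. On $H_{i+1}$, one copy has oscillated by $\delta$ when we stop, by (6). If $|Y_u|<\delta$, then $|Y|\le3\delta$ until we stop. Applying (3) to each copy yields

$$\delta^2\,\mathbb E[\pi_{i+1}\mathbf 1_{H_{i+1}}]\le4\,\mathbb E\int_u^{e(s_{i+1})}\mathbf 1\{|Y|\le3\delta\}\,d\langle Y\rangle.$$

When we sum over $s_{i+1}$, the intervals of integration overlap at most $N+2$ times.

Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''=2\cdot\mathbf 1_{[-3\delta,3\delta]}$, so that $\varphi(y)\le6\delta|y|$. Itô's formula, which holds for functions with Lipschitz derivative, gives

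$$\mathbb E\int_{\rho_i}^T\mathbf 1\{|Y|\le3\delta\}\,d\langle Y\rangle=\mathbb E\varphi(Y_T)\le36\,\delta d_i.$$

These terms thus contribute at most $144(N+2)d_i/\delta$, which proves (8). The ratios in (8) telescope, and distinct counted steps have distinct chains. Hence

$$\mathbb E\sum_{\text{counted}}\Pi\le Q_l\le\Lambda\sqrt V/d_l. \tag{9}$$

**Step 5: Conclusion.** By (7), (9) and the Cauchy–Schwarz inequality, $\bar n^2\le\Lambda K\sqrt V/d_l$. Multiplying by (5) gives $(\bar nd_l)^3\le\Lambda KV^{3/2}$. ∎

*Proof of Theorem 3.* We first show that

$$\sum_{t=1}^T\mathbb E|\Delta_t|\le\Lambda T^{\gamma_N}. \tag{10}$$

Call step $t$ *active* if $|I_t\setminus\{t\}|\le N-1$. On an inactive step, $S_t=S_{t-1}$, so $\Delta_t$ equals the $\mathcal F_{t-1}$-measurable quantity $F_t(S_{t-1})-F_{t-1}(S_{t-1})$. Since $\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=0$, inactive steps contribute no more to (10) than active steps do.

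For an active step, list the ages $t-s$ of the indices $s\in I_t\setminus\{t\}$ in increasing order. Round them down to powers of two, obtaining a *profile* $a_1\le\dots\le a_l$ with $l\le N-1$. There are at most $\Lambda$ profiles. Fix one, and set $a_{l+1}=T$.

Choose $1\le j\le l+1$, and divide time into at most $2T/a_j$ blocks $(b,b']$ of length at most $a_j$. At a step with our profile, all old indices other than the $j-1$ youngest belong to $I_b$. The pair $(t,I_t)$ is therefore determined by $t$, by whether $t\in I_t$, by $j-1$ ages, and by a subset of $I_b$. It belongs to an $\mathcal F_b$-measurable list of size at most $2^{N+1}a_1\cdots a_j$.

The variances $\mathbb E(M_{b'}-M_b)^2$ sum to at most one. By Lemma 4 and the Cauchy–Schwarz inequality, the profile contributes at most

$$\Lambda\,(a_1\cdots a_j)^{1/3}(T/a_j)^{1/2}+2.$$

Put $\beta=T^{3^{-N}}$, so that $T^{\gamma_N}=(T/\beta)^{1/2}$. Suppose that $(a_1\cdots a_j)^{1/3}(T/a_j)^{1/2}>T^{\gamma_N}$ for every $j\le l+1$. Rearranging gives

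$$a_j<\beta^3(a_1\cdots a_{j-1})^2,$$

and hence $a_j<\beta^{3^j}$ by induction. Then $T=a_{l+1}<\beta^{3^N}=T$, a contradiction. Some choice of $j$ therefore bounds the contribution by $\Lambda T^{\gamma_N}$, and (10) follows.

Now let $P_z=(1-z)P+zQ$ for $0\le z\le1$. The score $\chi_z=d(Q-P)/dP_z$ has mean zero under $P_z$, and $|\chi_z|\le2\varepsilon$. With the martingale defined under $P_z$,

$$\Big|\frac d{dz}\mathbb E_z\psi(S_T)\Big|=\Big|\sum_t\mathbb E_z[\chi_z(X_t)\Delta_t]\Big|\le2\varepsilon\Lambda T^{\gamma_N}.$$

Integrating over $z$ proves the first claim.

With $B$ extra bits, treat every step as active, so that $l\le N$. Add the value of the bits to each list entry. This multiplies $K$ by $2^B$. For a fixed entry, $Z$ in Step 3 still depends only on the samples of the chain, so Lemma 4 is unchanged. The same argument with $\beta=T^{3^{-N-1}}$ proves the second claim. ∎

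*Proof of the lower bounds in Theorems 1 and 2.* Let $D_0^\star$ be the minimizer under $P_0$, and put $\chi(x)=\nabla_D\ell(x,D^\star_0)$. This function has mean zero under $P_0$. For small $v\in\mathbb R^p$, define

$$dP_v=(1+\langle v,\chi\rangle)\,dP_0,$$

with objective $g_v$ and minimizer $D_v^\star$.

By (A.3), the function $g_v-g_0$, its gradient and the Lipschitz constant of its gradient are all $O(\|v\|)$. Also, $\chi$ extends to a bounded Lipschitz function on $\mathbb R^m$. Hence $D^\star_v\to D^\star_0$ as $v\to0$, and the slack in (A.4) gives $P_v\in\mathcal P$ for small $v$. Moreover,

$$\nabla g_v(D^\star_{v'})=\mathbb E_0\big[\nabla_D\ell(X,D^\star_{v'})\chi(X)^\top\big](v-v').$$

The matrix tends to $\Sigma$ as $v'\to0$, and the left side is $O(\|D_v^\star-D^\star_{v'}\|)$. So on a fixed ball around zero,

$$\|D_v^\star-D_{v'}^\star\|\ge c\|v-v'\|,\qquad dP_v/dP_0\le2. \tag{11}$$

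Suppose that a learner has a small error $\varepsilon$ with probability $2/3$. Choose $\|v\|=3\varepsilon/c$. The learner distinguishes $P_v$ from $P_0$ with advantage $1/3$, so Theorem 3 gives

$$\varepsilon\ge c'\,T^{-\gamma_N}/\Lambda, \tag{12}$$

with $c'>0$ independent of $N$ and $T$.

Next, by (11), there is a set $\mathcal V$ of $\Omega(\varepsilon^{-p})$ parameters whose minimizers are more than $2\varepsilon$ apart. For a fixed index set $I$ with $|I|\le N$, let $\hat D_I$ be the output on the state $\{(s,X_s):s\in I\}$. It depends on at most $N$ samples, so

$$\tfrac23|\mathcal V|\le\sum_I\sum_{v\in\mathcal V}\mathbb P_v(\|\hat D_I-D^\star_v\|\le\varepsilon)\le2^N\sum_I\sum_{v\in\mathcal V}\mathbb P_0(\|\hat D_I-D^\star_v\|\le\varepsilon)\le2^N(T+1)^N.$$

Thus $\varepsilon=\Omega(T^{-N/p})$ for fixed $N$. Together with (12), this proves the lower bound in Theorem 1.

Finally, if $\varepsilon=O(T^{-1/2})$ and $N\le\log_3\log T$, then (12) forces $3^{-N}\log T=O((\log\log T)^2)$. This is the converse in Theorem 2. ∎

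### 4.3 A Fixed Number of Representatives

**Lemma 5.** *At a loss of $O(1/T)$ in probability, we may assume that the bodies are independent with law $P$, that the tags are independent, uniform and independent of the bodies, and that all scheduled writes succeed. A write of $b$ bits to register $j$ takes a geometric time with mean $2^{j+b+1}$. The accepted body has law $P$ and is independent of this time. A schedule of total cost $K$ takes $O(2^NK\log T)$ steps.*

*Proof.* Average $f$ in its first coordinate over the intervals $T^{-3}[a,a+1)$, $a\in\mathbb Z$. By (A.1), this changes $f$ by at most $LT^{-3}$ in $L^1$. Under the averaged density, the tag is uniform and independent of the body, and the body has the averaged density. The whole stream of bodies and tags is therefore within $O(T^{-2})$ in total variation of the stated law.

Under that law, a sample is accepted with probability $2^{-j-b-1}$ whatever its body. Each of the at most $T$ windows fails with probability at most $T^{-2}$. Summing the window lengths gives the last claim. ∎

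By Hoeffding's inequality and (A.2), Algorithm 1 achieves $\|D_0-D^\star\|<\varrho/4$ with probability $1-o(1)$, at a cost polynomial in $\log T$. We work on this event. Then $\theta^\star\in(0,1)^p$, and $\|D(\theta)-D^\star\|\le r$ for all $\theta\in[0,1]^p$.

On this cube, $G$ is the gradient of a smooth, strongly convex function and vanishes at $\theta^\star$. A projected gradient step of suitable size, with gradient and rounding errors at most $\eta$, therefore satisfies

$$\|\theta^+-\theta^\star\|\le(1-c)\|\theta-\theta^\star\|+C\eta \tag{13}$$

for constants $c,C>0$. The same holds, with the same constants, for each field $\Phi$ in Algorithm 3.

In the next two lemmas, $J$ is fixed and $\log R=\Theta(\log T)$. The constants in the exponents $O(1)$ depend on $N$ and $p$, but not on $J$.

**Lemma 6.** *Let $A\le R^J$. With probability $1-O(R^{-2})$, Algorithm 2 returns $A\,\mathbb Eh(X)$ modulo one to within $2R^{-2}$. If the registers must also preserve $b$ bits, divided equally among them, the cost is at most $A^{1/\gamma_N}2^{b/N}R^{O(1)}$.*

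*Proof.* Put $\nu_0=\mathbb Eh(X)$ and $\nu_j=\{w_j\nu_{j-1}+\phi_j\}$. Each $\nu_j$ with $j\ge1$ is uniform. With probability at least $1-4NR^{-2}$, all of them lie in $[2R^{-2},1-2R^{-2}]$. Fix such phases.

Let $Y_j$ be the output of Level$(j)$, and let $\delta_j=|\mathbb EY_j-\nu_j|$, so that $\delta_0=0$. If $\bar B$ is the average of the independent bits added at level $j$, then

$$Y_j=\{\nu_j+w_j(\bar B-\nu_{j-1})\},\qquad\mathbb E\bar B=\mathbb EY_{j-1}.$$

By Hoeffding's inequality, $w_j|\bar B-\mathbb E\bar B|<R^{-2}$ except with probability $2e^{-2R}$. Suppose that $w_j\delta_{j-1}\le R^{-2}$. Taking the fractional part then has no effect outside the exceptional event, and changes the value by at most $w_j$ on it. Hence $\delta_j\le w_j(\delta_{j-1}+2e^{-2R})$.

By induction, for large $T$, we have $\delta_j\le2j\,w_1\cdots w_j\,e^{-2R}$ and the supposition holds at every level. Thus $|Y_N-\nu_N|\le2R^{-2}$ except with probability $2e^{-2R}$. Since the $w_j$ are integers,

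$$\nu_N\equiv A\nu_0+\sum_j\phi_j\prod_{i>j}w_i\pmod 1,$$

which proves the first claim.

Register $j$ is written at most $2\prod_{i\ge j}(w_i^2R^5)$ times, each time at cost $O(w_jR^52^{b/N})$. The second claim follows from the identity $w_j^3\prod_{i>j}w_i^2=A^{1/\gamma_N}$. ∎

**Lemma 7.** *Algorithm 3 returns $\theta_J$ with probability $1-o(1)$, at cost $R^{J/\gamma+O(1)}$.*

*Proof.* Set $\eta=1/(R\log^2T)$. A *word* consists of $p\log R+O(\log\log T)$ bits, divided equally among the registers. It can hold either a digit vector or an accumulator rounded to precision $\eta$. To change a word, the learner writes the new word beside the old one and then erases the old one.

We first prove correctness. Given $D_0$, the density of $\theta^\star$ is at most $2^p$. So with probability $1-o(1)$, every coordinate of $R^l\theta^\star$, for $1\le l\le J$, is at least $1/\log T$ away from the integers. Assume this, and consider a call of Digit$(l)$ whose recursive calls are correct. Since $R$ is even, telescoping gives

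$$\Phi(0)=R^{l-1}G(\theta_{l-1})\equiv\sum_{j=0}^{l-1}R^{l-j}\,\mathbb Eh_j(X)\pmod1.$$

By (2) and $G(\theta^\star)=0$, the left side lies in $[-\frac14,\frac14]^p$, so its residue determines it. By Lemma 6, Step 3 finds it to within $O(\eta)$, except with probability $o(1)$.

The difference $\Phi(y)-\Phi(0)$ is the mean of a function bounded by $1/4$ in each coordinate. By Hoeffding's inequality, all its estimates in Step 4 are accurate to $O(\eta)$, except with probability $o(1)$. By (13), the final iterate is within $O(\eta)$ of the zero $R^{l-1}(\theta^\star-\theta_{l-1})$ of $\Phi$. As $R\eta=o(1/\log T)$, the returned digit is exact. The number of calls is bounded in terms of $J$ and $p$, so a union bound proves correctness.

We now bound the cost. Prefix$(j)$ is always entered with at most $J-j$ words in memory, and Digit$(l)$ with at most $J-l$. This holds for the initial call. It is preserved because Prefix$(j)$ adds $j-l$ words before calling Digit$(l)$, and Digit$(l)$ adds one word before calling Prefix$(j)$ with $j\le l-1$.

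A residue call with $A=R^i$, where $i=l-j$, thus preserves at most $(J-l)+1+j=J-i+1$ words, besides the $O(1)$ bits of $D_0$. By Lemma 6, its cost is at most

$$R^{\,i/\gamma_N+(J-i)p/N+O(1)}\le R^{J/\gamma+O(1)}.$$

Here the fixed powers of $\log T$, which may depend on $J$, are absorbed by one factor of $R$. The remaining work consists of $R^{O(1)}$ writes with $J+O(1)$ words in memory. It costs at most $R^{Jp/N+O(1)}$. ∎

**Lemma 8.** *Let $n$ be fixed, $1/T\le q\le1/2$ and $\|D(\hat\theta)-D^\star\|\le r/4$. Algorithm 4 can be run in $O(2^Nq^{-m}\log T)$ steps. With probability $1-o(1)$, its samples for atom $i$ lie in $\mathcal B_i$, and $\|y_n-\hat d\|\le\varrho q^n/4$.*

*Proof.* A direct calculation gives $y_j-\hat d=q^{j-1}(x_j-z_j)$. For large $T$, an accepted sample is within $\varrho q/4$ of $z_j$. Therefore $\|y_j-\hat d\|\le\varrho q^j/4$ and $\|z_j-\hat d\|\le\varrho/4$. The accepted samples and the acceptance balls thus lie in $\mathcal B_i$. By (A.1), each step succeeds with probability $\Omega(2^{-N}q^m)$, so windows of the stated length suffice.

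It remains to check that $\hat d$ can always be recovered from the state. After $j\ge1$ replacements, the remaining digits determine $\hat d$ modulo the lattice $\varrho q^j\mathbb Z^m$. The stored samples determine $y_j$, which is within $\varrho q^j/4$ of $\hat d$. Together they determine $\hat d$. ∎

*Proof of the upper bound in Theorem 1.* By Lemmas 5 and 7, there is a constant $C_0$, independent of $J$, such that Algorithms 1–3 finish within $R^{J/\gamma+C_0}$ steps for large $T$. Choose the largest admissible $R$ for which this is at most $T/2$. Then, with probability $1-o(1)$,

$$\|D(\theta_J)-D^\star\|\le rR^{-J}=O\big(T^{-J/(J/\gamma+C_0)}\big).$$

The exponent tends to $\gamma$ as $J\to\infty$. Letting $J$ grow slowly enough with $T$ gives the rate.

If $N=kn$, take $J$ divisible by $n$ and put $q=R^{-J/n}$. The digits can be arranged as Algorithm 4 requires by exchanging two bits at a time through a spare bit. This takes $O(\log T)$ writes of cost $R^{Jp/N+O(1)}$. Since $q^{-m}=R^{Jp/N}$, the rearrangement and Algorithm 4 fit in the remaining time once $C_0$ is large enough. By Lemma 8, they add an error of $O(R^{-J})$. ∎

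### 4.4 The Offline Rate

For Theorem 2, a measurement may lose only a constant factor in time. We achieve this by letting the writes proceed without individual windows.

**Lemma 9.** *Suppose that a sign $\xi\in\{-1,1\}$ with mean $\beta\in[-\frac14,\frac14]$ can be generated from each body. Let $W=2^s$ with $1\le s\le\log T$, and let $T\ge4$. With $\lceil\log_3\log T\rceil$ initialized registers and $2^{12}W^2$ steps, one can draw $Y\in\{-1,0,1\}$ such that*

$$\mathbb P(Y\ne0)\ge\frac12,\qquad\frac{\mathbb P(Y=1)}{\mathbb P(Y=-1)}=\Big(\frac{1+\beta}{1-\beta}\Big)^W.$$

*Proof.* Let $E_j=3^j+j-1$, and let $n$ be the least index with $E_n\ge s$. For $1\le j\le n$, put $w_j=2^{\min\{E_j,s\}-E_{j-1}}$. The product of the $w_j$ is $W$. Register $j$ holds two flags and a counter $c_j\in[-w_j,w_j]$, all initially zero.

Add fresh signs to $c_1$. Whenever $|c_j|=w_j$ with $j<n$, add the sign of $c_j$ to $c_{j+1}$ and then immediately clear $c_j$. The carry flips the first flag of register $j+1$, and the clearing flips the second flag of register $j$. A mismatch between these flags signals a pending clearing, so the contents always determine the next write. Parity bits are left unchanged.

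The run stops when $|c_n|=w_n$ and no clearing is pending. Let $Y$ be the sign of $c_n$ if this happens within $2^{12}W^2$ steps, and let $Y=0$ otherwise.

A walk with independent, identically distributed $\pm1$ steps reaches $\pm w$ from zero in expected time at most $w^2$, whatever its bias. By Wald's identity, $c_j$ receives on average at most $\prod_{i\ge j}w_i^2=W^24^{-E_{j-1}}$ increments. Clearings at most double the number of writes. By Lemma 5, each write to register $j$ has mean duration at most $32\cdot2^jw_j$. The expected running time is thus at most

$$64W^2\sum_{j\ge1}2^{\,j+E_j-3E_{j-1}}=64W^2\sum_{j\ge1}2^{5-j}=2^{11}W^2.$$

Markov's inequality gives the first claim.

When the run stops, the accepted signs sum to $\pm W$. Negating all of them pairs the runs that end at $W$ with those that end at $-W$. Paired runs write to the same registers in the same order, so their durations have the same law. Their probabilities have the stated ratio. ∎

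*Proof of the upper bound in Theorem 2.* Run Algorithm 1, followed by stages $s=1,\dots,S$. Stage $s$ starts with $\|\theta-\theta^\star\|\le\sqrt p\,2^{1-s}$, which holds for $s=1$ at any point of the cube.

For each coordinate $\beta$ of $G(\theta)$, apply Lemma 9 with $W=2^s$. Use signs whose conditional mean is that coordinate of $G(X,\theta)$. By (2), $|W\beta|\le\sqrt p/2$, so both probabilities $\mathbb P(Y=\pm1)$ are bounded below by a constant. Furthermore,

$$\beta=\tanh\Big(\frac1{2W}\ln\frac{\mathbb P(Y=1)}{\mathbb P(Y=-1)}\Big).$$

For any fixed $\delta>0$, Hoeffding's inequality shows that $O(S-s+1)$ draws estimate $\beta$ to within $\delta2^{-s}$, except with probability $\delta2^{s-S}$. Round the iterates to the same precision. By (13), for small $\delta$, the starting bound remains valid throughout the stage, and a constant number of gradient steps halves it. For small enough $\delta$, the total failure probability is at most $1/4$.

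The draws take $O(\sum_s4^s(S-s+1))=O(4^S)$ steps. Let $S$ be the largest multiple of $m$ for which they take at most $T/2$ steps. The final error is $O(2^{-S})=O(T^{-1/2})$.

The current iterate, the next iterate and the tallies fit in $3p$ further registers of $S+O(\log\log T)$ bits each. Updating them and resetting the counters takes $(\log T)^{O(1)}$ scheduled writes. Since $2^N=(\log T)^{O(1)}$, these use $\sqrt T(\log T)^{O(1)}$ steps in total.

Finally, round the iterate to a point of $[0,1)^p$ with $S$ binary digits. Copy its digits into $p$ free registers, and apply Lemma 8 with $n=m$ and $q=2^{-S/m}$. This takes $o(T)$ steps and adds an error of $O(2^{-S})$. ∎

## 5 Validation on the Sparse Coding Objective

We verify analytically that the assumptions hold for the loss (1) with equiprobable, disjoint convex clusters. Let $C=[c_1,\dots,c_k]$ have unit columns with $|\langle c_i,c_j\rangle|<1$ for $i\ne j$. Take $0<\lambda<3/4$ and $\kappa=\lambda(1-\lambda)/k$. Let $P_0$ be uniform on a union $\mathcal X$ of small equal balls centered at the $c_i$, and let $\mathcal D$ be a small ball around $C$.

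At $(x,D)=(c_i,C)$, the code that uses only atom $i$ leaves the residual $\lambda c_i$. The optimality conditions for all other atoms hold strictly. Nearby, therefore, only $d=D[i]$ is active, and

$$\ell(x,D)=\tfrac12\|x\|^2-\frac{(\langle d,x\rangle-\lambda)^2}{2\|d\|^2}+\tfrac\kappa2\|D\|^2.$$

This gives (A.3). Each cluster has a scalar covariance matrix, so

$$g(D)=\text{const}+\frac1{2k}\sum_{i=1}^k\Big(\lambda(1-\lambda)\|D[i]\|^2-\frac{(\langle D[i],c_i\rangle-\lambda)^2}{\|D[i]\|^2}\Big).$$

The gradient vanishes at $C$. The $i$th block of the Hessian has eigenvalue $\lambda(3-4\lambda)/k$ along $c_i$ and $(1-\lambda)/k$ on its orthogonal complement. Hence $D^\star=C$, and (A.1) and (A.2) hold with the slack required in (A.4), for small $\mu,r$ and large $L$.

On cluster $i$, the matrix $\nabla_D\ell(x,C)-\kappa C$ has a single nonzero column, namely $-\alpha(x-\alpha c_i)$ in position $i$, where $\alpha=\langle c_i,x\rangle-\lambda$. Its Jacobian in $x$ at $c_i$ has eigenvalue $-\lambda$ along $c_i$ and $-(1-\lambda)$ on the complement. No nonzero linear functional of the gradient is therefore constant on all clusters, which proves (A.4).

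Theorems 1 and 2 thus apply to this objective. They also apply to estimating a single centroid, with $k=1$ and $\ell(x,d)=\frac12\|x-d\|^2$. Table 1 lists some of the resulting exponents.

**Table 1:** The optimal exponent $\gamma$. The offline exponent is $1/2$.

| | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N=5$ |
|---|---|---|---|---|---|
| $mk\le3$ | 1/3 | 4/9 | 13/27 | 40/81 | 121/243 |
| $mk=6$ | 1/6 | 1/3 | 13/27 | 40/81 | 121/243 |
| $mk=10$ | 1/10 | 1/5 | 3/10 | 2/5 | 121/243 |

Our upper bounds do not cover atoms on the boundary of an unknown cluster, where the boundary must also be estimated. Theorem 3 remains valid in that case.
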